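# When Smoothing Can and Cannot Be Removed from Multitask Support Vector Machines: A Sharp Threshold in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convolution smoothing of the hinge loss is usually regarded as a convenience. We show that it can decide whether a multitask support vector machine (SVM) selects variables consistently. There are $M$ tasks of $n$ observations each, and $s$ of the $p$ features are active. For large tasks, we prove that the unsmoothed estimator recovers both supports under population regularity, irrepresentability and beta-min conditions. The main results concern many small tasks, in a balanced Gaussian model with identity covariance. The class means have norm $\Delta$, and the active effects have equal sizes and random signs that cancel across tasks. If $n\ge3$ and $\Delta^2\lesssim\min(1,s/n)$, the suitably tuned smoothed estimator recovers the support from $M\asymp s^2/(n^2\Delta^4)$ tasks, up to a logarithmic factor. This holds for standard kernels and every bandwidth $h>0$, with $h$ entering only the logarithm, and the order is optimal. The unsmoothed estimator instead has a critical signal, below which all tuning parameters fail as $M\to\infty$. For large $n$, its square is asymptotic to $n^{-1}\{(8/\pi)s\log(n^2/\max(s,n))\}^{1/2}$ if $\log n\ll s\ll n^2$, and to $1$ if $s\gg n^2\log n$.

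*Key words and phrases:* Convolution smoothing, hinge loss, multitask learning, phase transition, support vector machine, variable selection.

## 1. Introduction

Variable selection with the hinge loss has mostly been studied for a single task. Rocha et al. (2009) treated sign consistency of the $\ell_1$-penalized SVM in fixed dimension, and Zhang et al. (2016) proved oracle properties for nonconvex penalties. More recent work replaces a nonsmooth loss by its convolution with a kernel (Fernandes et al., 2021; Tan et al., 2022; Wang et al., 2023; Rybak et al., 2025). With a vanishing bandwidth, the benefits identified there concern computation, tractable analysis and higher-order accuracy.

For heterogeneous tasks, Lam et al. (2022) obtained estimation bounds with nonsmooth losses. Peng et al. (2026) proposed a smoothed multitask SVM with a sparse common component and row-sparse deviations, and proved that it recovers both supports. Their proof uses three derivatives of the loss and requires each task to be very large relative to the sparsity and the number of tasks. They ask whether smoothing can be removed from the support-recovery analysis.

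Multitask methods are most needed when tasks are small. For the squared loss, the group-lasso selection results of Obozinski et al. (2011) and Lounici et al. (2011) require at least as many observations per task as active features. Kolar et al. (2011) showed in a normal-means model that many tasks can reveal effects too weak for any one task. Ramesh et al. (2021) showed, for linear measurements and a moment estimator, that about $(s/n)^2\log p$ tasks are necessary and sufficient when $n<s$. We are not aware of a corresponding result for an SVM.

This paper shows that the answer to the question of Peng et al. (2026) depends on the task size, and makes three contributions. First, smoothing can be removed when tasks are large, under population counterparts of their conditions. This part uses standard tools. Second, in a Gaussian model with purely heterogeneous effects, their smoothed estimator attains the optimal number of tasks up to a logarithm. It does so with as few as three observations per task and with very small bandwidths. Third, in the same model, the unsmoothed estimator is inconsistent for all tuning parameters below a critical signal, which we determine with its exact constant in two regimes. For instance, when $n$ is large and $s\gg n^2\log n$, it fails whenever the Bayes error is a fixed number above $\Phi(-1)\approx15.9\%$. To our knowledge, this is the first separation of this kind between smoothed and unsmoothed SVMs with balanced classes and a nonzero population target.

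The proofs use the primal–dual witness method (Wainwright, 2009) and the idea of leaving out one predictor (El Karoui et al., 2013). The dual geometry is that of reduced convex hulls (Bennett and Bredensteiner, 2000), which also underlies the degenerate SVM solutions of Rifkin et al. (1999). The new step is to quantify how chance imbalance of the labels within tasks lets the hinge loss overfit before its slopes leave zero.

### 1.1 Organization and Notations

Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. The proofs are in the Supplementary Material that follows.

*Notations.* We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, $\mathbf 1$ for a vector of ones, and $a\vee b$, $a\wedge b$ for the maximum and minimum. For a matrix $A$ with rows $A_j$, let $\|A\|_{2,1}=\sum_j\|A_j\|$. The constants $c,C>0$ may change between appearances, and $a\lesssim b$ means $a\le Cb$.

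## 2. Multitask SVM with and without Smoothing

Task $m\in[M]$ supplies $n$ i.i.d. pairs $(x_i^{(m)},y_i^{(m)})\in\mathbb R^p\times\{-1,1\}$, independently of the other tasks. Put $N=Mn$ and $\phi_0(r)=(1-r)_+$. For $h>0$, let $\phi_h=\phi_0*K_h$, where $K_h=h^{-1}K(\cdot/h)$. The estimator of Peng et al. (2026) minimizes

$$\frac1N\sum_{m=1}^M\sum_{i=1}^n\phi_h\Big(y_i^{(m)}\big\{x_i^{(m)\top}(\mu+\alpha^{(m)})+b^{(m)}\big\}\Big)+\lambda\big(\|\mu\|_1+\lambda_g\|A\|_{2,1}\big),\tag{2.1}$$

where $\lambda,\lambda_g>0$ and $A=(\alpha^{(1)},\dots,\alpha^{(M)})$ satisfies $A\mathbf 1=0$. We profile out the intercepts by taking an infimum. The case $h=0$ is the unsmoothed estimator.

Let $\theta^{*(m)}=(b^{*(m)},\beta^{*(m)})$ minimize the population hinge risk of task $m$, and write $\beta^{*(m)}=\mu^*+\alpha^{*(m)}$ with $A^*\mathbf 1=0$. Let $S_\mu$ be the support of $\mu^*$ and $S_\alpha$ the row support of $A^*$. Put $S=S_\mu\cup S_\alpha$ and $s=|S|$. A minimizer of (2.1) is called *exact* if its supports satisfy $\widehat S_\mu=S_\mu$ and $\widehat S_\alpha=S_\alpha$.

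## 3. Theoretical Analysis

### 3.1 Large Tasks

Give collections $\Theta=(\theta^{(m)})_{m\le M}$ the Euclidean norm defined by

$$|\Theta|^2=M^{-1}\sum_m\|\theta^{(m)}\|^2=M^{-1}\|b\|^2+\|\mu\|^2+M^{-1}\|A\|^2 .$$

Let $\mathcal M$ be the subspace on which $\mu_j=0$ for $j\notin S_\mu$ and $A_j=0$ for $j\notin S_\alpha$. Let $\Pi$ be the orthogonal projection onto it, and $\Pi^\perp=I-\Pi$. Take $\lambda_g=c_gM^{-1/2}$ with $c_g$ fixed. The dual norm of the penalty is then $\|\Theta\|_*=\max_j\{|\mu_j|\vee\|A_j\|/(c_g\sqrt M)\}$.

**Condition 1.** The following hold with constants independent of $m$.

(i) Given the label, $x^{(m)}$ has a density. Also $\|u^\top x^{(m)}\|_{\psi_2}\le C$ for all unit vectors $u$.

(ii) $\|\beta^{*(m)}\|\ge c$, and the margin at $\theta^{*(m)}$ has density at most $C$.

(iii) There is a symmetric $H^{(m)}$ with eigenvalues in $[c,C]$ such that the gradient of the hinge risk at $\theta^{*(m)}+\delta$ differs from $H^{(m)}\delta$ by at most $C\|\delta\|^2$ in each coordinate. This is required for $\|\delta\|\le c$ with $\delta$ supported on $S$ and the intercept.

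**Condition 2.** Let $H$ act on task $m$ by $H^{(m)}$, and define $\mathcal T=\Pi^\perp H(\Pi H\Pi)^{-1}$ on $\mathcal M$. For some fixed $\eta_*>0$, we have $\|\mathcal T\zeta\|_*\le1-\eta_*$ for all $\zeta\in\mathcal M$ with zero intercepts and $\|\zeta\|_*\le1$.

**Theorem 1.** Assume Conditions 1 and 2. Let $L=\log(pN)$, and let $\nu$ be the smallest of $|\mu_j^*|$, $j\in S_\mu$, and $M^{-1/2}\|A^*_j\|$, $j\in S_\alpha$. Suppose that

$$\sqrt{(M+L)/N}=o(\lambda),\qquad M(sL)^{5/2}\lambda\to0,\qquad \sqrt s\,\lambda=o(\nu).$$

Then, with probability tending to one, every minimizer of (2.1) with $h=0$ is exact.

**Remark 1.** For bounded coefficients and $M\ge2$, the bandwidth conditions in Theorem 2 of Peng et al. (2026) force $M^4s^4L^3\lambda\to0$, so the growth condition above is weaker. The other assumptions are not identical to theirs. We use vector sub-Gaussianity, state the smoothness of the risk directly, and impose irrepresentability on the population Hessian, since the hinge loss has no empirical one.

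### 3.2 Many Small Tasks: The Smoothed Estimator

The remaining results use the two-class Gaussian family from the simulations of Peng et al. (2026), with all active features heterogeneous.

**Condition 3.** $M$ is even, the labels are equiprobable, and $x^{(m)}\mid y^{(m)}\sim\mathcal N(y^{(m)}\delta_m,I_p)$. For $j\notin S$, $\delta_{mj}=0$. For $j\in S$, $\delta_{mj}=\varepsilon_{jm}\Delta/\sqrt s$, where $\Delta>0$ and the vectors $\varepsilon_j$ are independent and uniform on $\{\varepsilon\in\{-1,1\}^M:\mathbf 1^\top\varepsilon=0\}$.

The tasks are independent given the signs, and probabilities below include the signs. Every task has $\|\delta_m\|=\Delta$ and Bayes error $\Phi(-\Delta)$. Its population SVM slope is $c(\Delta)\delta_m$ with $c(\Delta)>0$ (Koo et al., 2008). Hence $S_\mu=\emptyset$ and $S_\alpha=S$.

**Condition 4.** $K$ is a bounded symmetric density with finite variance that is nonincreasing on $[0,\infty)$.

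The Gaussian, logistic, uniform and Epanechnikov kernels all qualify.

**Theorem 2.** Assume Conditions 3 and 4, and let $p>s$.

(a) Let $h>0$, $n\ge3$ and $\Delta^2\le B\min(1,s/n)$. There is a constant $C$, depending only on $B$ and $K$, with the following property. If

$$M\ge C\,\frac{s^2}{n^2\Delta^4}\,\log\{pN(1+h^{-1})\},\tag{3.1}$$

then with probability at least $1-N^{-1}$ there exist $\lambda,\lambda_g$ for which every minimizer of (2.1) is exact.

(b) If $S$ is uniformly distributed over the sets of size $s$, every estimator $\widehat S$ satisfies

$$P(\widehat S=S)\le\frac{Mn^2\Delta^4/s^2+\log2}{\log(p-s+1)}.$$

Thus (3.1) is optimal up to a constant when $p\ge2s$ and both $N$ and $1/h$ are at most polynomial in $p$. The number of active features may be far larger than the task size.

**Remark 2.** The proof takes $\lambda$ large enough to set $\widehat\mu=0$, and lowers $\lambda\lambda_g$ along a deterministic grid. On this grid, the set $S$ is reached before any inactive feature enters. If $s$ is known, it suffices to stop when $s$ rows are first selected.

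### 3.3 Many Small Tasks: The Critical Signal of the Hinge Loss

Take $h=0$ and assume Condition 3. Fix $(n,s,\Delta)$, and let $M,p\to\infty$ with $\log p=o(M)$ and $\log M=o(p)$.

- We call $(n,s,\Delta)$ *recoverable* if, with probability tending to one, there exist $\lambda,\lambda_g$ for which every minimizer is exact.
- We call it *unrecoverable* if, with probability tending to one, no minimizer for any $\lambda,\lambda_g$ has $\widehat S_\mu=\emptyset$ and $\emptyset\ne\widehat S_\alpha\subseteq S$.

In the second case, every fit with a nonzero slope makes a false selection, however the tuning parameters are chosen from the data.

**Theorem 3.** Let $n\to\infty$, let $s=s_n$ lie in one of the two regimes below, and define

$$\Delta_c^2=\begin{cases}\dfrac1n\left\{\dfrac8\pi\,s\log\dfrac{n^2}{s\vee n}\right\}^{1/2},& s/\log n\to\infty\ \text{ and }\ s/n^2\to0,\\[2mm] 1,& s/(n^2\log n)\to\infty.\end{cases}$$

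Fix $\kappa>0$. The following hold for all sufficiently large $n$.

(a) If $\kappa<1$, then $(n,s,\Delta)$ is unrecoverable whenever $\Delta^2\le\kappa\Delta_c^2$.

(b) If $\kappa>1$ and $\Delta^2=\kappa\Delta_c^2$, then $(n,s,\Delta)$ is recoverable.

All the signals in Theorem 3 satisfy the bound on $\Delta$ in Theorem 2(a), for a fixed $B$. This gives the separation.

**Corollary 1.** In the setting of Theorem 3(a), assume Condition 4 and let $M,p\to\infty$ as above. The probability that some tuning parameters give an exact minimizer tends to zero for $h=0$. It tends to one for every sequence $h>0$ with $\log(1+h^{-1})=o(M)$.

For example, $h=e^{-\sqrt M}$ succeeds. This does not conflict with continuity in $h$, because supports need not be preserved in a limit.

**Remark 3.** The mechanism can be described informally. A feature enters the fit when its scores, which are sums of observations weighted by dual variables, are large enough. For a differentiable loss, the weights at slope zero depend only on the labels. Active features then have larger scores on average than inactive ones, and enough tasks reveal the difference.

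For the hinge loss, the class counts in a task typically differ by order $\sqrt n$. At slope zero the whole majority class then lies on the margin, and its weights are not determined. An arbitrarily small slope chooses them so as to reduce the scores of the selected features. Below $\Delta_c$, this reduction outweighs the signal, and inactive features overtake the active ones.

## 4. Conclusions

Smoothing can be removed from the multitask SVM when the tasks are large and the population problem is regular. In the Gaussian model with many small tasks, it can make the difference between rate-optimal selection and inconsistency. The property of smoothing that matters is that it makes the dual solution unique.

Theorems 2 and 3 are limited to Condition 3, and the threshold is computed with $M\to\infty$ before $n\to\infty$. The crossover range $n^2\lesssim s\lesssim n^2\log n$ remains open. So do correlated features, and small tasks with both common and heterogeneous effects. Remark 3 also suggests that weighting the two classes equally within each task would remove the barrier, which we have not proved.

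## Supplementary Material

We use Bernstein's inequality and the standard bounds on singular values of Gaussian matrices (Vershynin, 2018). We also use Hoeffding's inequality for sampling without replacement (Hoeffding, 1963).

### S1. Proof of Theorem 1

Let $\xi^{(m)}$ be the empirical hinge score at $\theta^{*(m)}$, which has mean zero. Put $r=C_0\sqrt{Ms}\,\lambda$, so that $r\to0$. Consider all $m$, all $\delta$ supported on $S$ and the intercept with $\|\delta\|\le r$, and all subgradients $g^{(m)}$ of the empirical risk of task $m$ at $\theta^{*(m)}+\delta$. We claim that, with probability tending to one,

$$\|g^{(m)}-\xi^{(m)}-H^{(m)}\delta\|_\infty\le\varrho:=C\{r^2+L^{5/4}(rs/n)^{1/2}+sL^{3/2}/n\}.\tag{S.1}$$

All observed coordinates are at most $C\sqrt L$ in absolute value with probability tending to one, and truncation at this level changes expectations negligibly. The slope is nonzero, so by general position at most $2s$ observations lie on the margin. They contribute $O(s\sqrt L/n)$.

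An observation changes sides of the margin with probability at most $Cr\sqrt L$. Each coordinate of the score increment therefore ranges over a VC-subgraph class of index $v\lesssim s$, with bound $U\lesssim\sqrt L$ and variance $\sigma^2\lesssim rL^{3/2}$. For such a class, the uniform deviation is at most a constant times

$$\sigma\{(v\log n+t)/n\}^{1/2}+U(v\log n+t)/n$$

with probability at least $1-e^{-t}$ (Giné and Guillou, 2001). Take $t=3L$ and a union bound over tasks and coordinates. Together with Condition 1(iii), this proves (S.1). Since $1/n\le\lambda^2$ eventually, the growth condition gives $\sqrt s\varrho=o(\lambda)$.

Write $g=\xi+H\delta+R$ for the corresponding collections. The inner product of $\xi$ with a fixed $\Theta$ is sub-Gaussian with parameter $C|\Theta|/\sqrt N$. Hence $|\Pi\xi|=o_P(\sqrt s\lambda)$. The penalty is $C\sqrt s$-Lipschitz on $\mathcal M$. So on the sphere $|\delta|=C_0\sqrt s\lambda$ in $\mathcal M$, every subgradient of the objective has inner product with $\delta$ at least $c|\delta|^2-C\sqrt s\lambda|\delta|$. This is positive for large $C_0$, so all minimizers over $\mathcal M$ lie inside the sphere.

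At such a minimizer, $\Pi g=-\lambda\zeta$ for some subgradient $g$ and some $\zeta$ as in Condition 2. Eliminating $\delta$ gives

$$\Pi^\perp g=(\Pi^\perp-\mathcal T\Pi)(\xi+R)-\lambda\mathcal T\zeta .$$

The operator $\Pi^\perp-\mathcal T\Pi$ is bounded, and each block of $\|\cdot\|_*$ has dimension at most $M$. In this norm, the contribution of $\xi$ is therefore $O_P(\sqrt{(M+L)/N})$, and that of $R$ is $O(\sqrt s\varrho)$. Thus $\|\Pi^\perp g\|_*<\lambda$, and every minimizer of (2.1) lies in $\mathcal M$. Since $\sqrt s\lambda=o(\nu)$, it is exact. ∎

### S2. Duality

Put $z_i^{(m)}=y_i^{(m)}x_i^{(m)}$ and $a=\Delta/\sqrt s$. Given the signs, the $z_i^{(m)}$ are $\mathcal N(\delta_m,I_p)$ and independent of the labels. Let $Z_m\in\mathbb R^{n\times s}$ hold their active coordinates, and let $G_m=Z_mZ_m^\top/s$. For $w\in\mathbb R^N$ with task blocks $w_m$, define

$$U_j(w)=\Big(\sum_iw_{mi}z^{(m)}_{ij}\Big)_{m\le M},\qquad \mathcal W=\Big\{w\in[0,1]^N:\sum_iw_{mi}y_i^{(m)}=0\ \text{for all }m\Big\}.$$

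Let $P=I_M-\mathbf 1\mathbf 1^\top/M$, $\Lambda_0=N\lambda$ and $\Lambda=N\lambda\lambda_g$. With $\bar K$ the distribution function of $K$,

$$\phi_h(r)=\max_{0\le t\le1}\{\chi(t)-tr\},\qquad \chi(t)=t+h\int_{1-t}^1\bar K^{-1}(q)\,dq .$$

Put $D(w)=\sum_{m,i}\chi(w_{mi})$. By the minimax theorem, $N$ times the profiled objective is

$$\max_{w\in\mathcal W}\Big\{D(w)-\sum_j\mu_j\mathbf 1^\top U_j(w)-\sum_jA_jPU_j(w)\Big\}+\Lambda_0\|\mu\|_1+\Lambda\|A\|_{2,1}.\tag{S.2}$$

Its minimum equals the maximum of $D$ over those $w\in\mathcal W$ with $|\mathbf 1^\top U_j(w)|\le\Lambda_0$ and $\|PU_j(w)\|\le\Lambda$ for all $j$.

The *problem restricted to $T$* sets $\mu=0$ and $A_j=0$ for $j\notin T$. Its dual keeps only the constraints $\|PU_j(w)\|\le\Lambda$ for $j\in T$. When proving success, we take $\Lambda_0>\max_j\sum_{m,i}|z^{(m)}_{ij}|$. Complementary slackness then gives the first of two facts.

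**(W)** If a dual solution of the problem restricted to $S$ has $\|PU_j(w)\|<\Lambda$ for all $j\notin S$, then every minimizer of (2.1) solves the restricted problem.

Multiplying column $j$ of $Z_m$ by $\varepsilon_{jm}$ leaves $G_m$ unchanged. It makes all columns i.i.d. and independent of the signs. This gives the second fact.

**(E)** If $w_m$ is a function of $G_m$ and the labels, then, given the labels, $\mathbb E\,U_{jm}(w)^2=\mathbb E\,w_m^\top G_mw_m$ for every $j\in S$.

### S3. Proof of Theorem 2

Constants here depend only on $B$ and $K$. Put $\bar s=s\vee n$ and $L=\log\{pN(1+h^{-1})\}$, and define

$$Q(w)=\|w\|^2+a^2\sum_m(\mathbf 1^\top w_m)^2,\qquad F=C_1N\sqrt{L/M}.$$

The constant $C_1$ is chosen large, and the constant in (3.1) is chosen last. Since $a^2\le B/\bar s$, condition (3.1) gives $L\le M$ and makes $F$ as small a multiple of $Nna^2$, and of $Nn/\bar s$, as we wish.

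We have $\chi(0)=0$ and $\chi'(t)=1+h\bar K^{-1}(1-t)$. Condition 4 yields the following properties.

- $D$ is strongly concave with modulus $h/K(0)$.
- $\chi'\ge c(1+h)$ on $(0,1/4]$.
- For each $x>0$, $\chi'$ is $C_xh$-Lipschitz on $[x,1/4]$.
- $0\le\chi(t)\le C(1+h)\sqrt t$.

The last property and Jensen's inequality show that

$$D(w)\ge c(1+h)N\quad\text{implies}\quad \mathbf 1^\top w\ge c'N.\tag{S.3}$$

Call a task *regular* if both class counts $n_\pm$ are at least $n/4$. Each task is regular with probability at least $1/2$. So at least $M/3$ tasks are regular, except with probability $e^{-cM}$. We condition on such labels.

**Step 1: a reference point.** Let $R^2=c_0^2N$, and let $u$ maximize $D$ over $\{w\in\mathcal W:Q(w)\le R^2\}$. It depends only on the labels. We show that, for small $c_0$, its entries on regular tasks lie in $[x_0,1/8]$ for some constant $x_0>0$.

By uniqueness, $u$ is constant within each class of each task. Let $t_m$ be the common sum of its entries over either class. It is zero if a class is empty. Otherwise, for a Lagrange multiplier $\gamma\ge0$, it maximizes $D_m(t)-\gamma\kappa_mt^2$ on $[0,n_+\wedge n_-]$, where

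$$D_m'(t)=\chi'(t/n_+)+\chi'(t/n_-),\qquad\kappa_m=n_+^{-1}+n_-^{-1}+4a^2\ge4/n.$$

Suppose that $m'$ is regular and $t_m>4t_{m'}$. Then all entries of $u_m$ exceed all entries of $u_{m'}$, and $t_{m'}<n/8$. The optimality conditions give

$$2\gamma\kappa_mt_m\le D'_m(t_m)<D'_{m'}(t_{m'})\le2\gamma\kappa_{m'}t_{m'}.$$

Since $\kappa_{m'}\le(8+4B)/n$, we conclude that in all cases $\max_mt_m\le(4+B)t_{m'}$ for every regular $m'$.

With $Q(u)\le R^2$, this gives the upper bound $1/8$ for small $c_0$. Next, compare $u$ with the point having class sums $c_1n$ on regular tasks and zero elsewhere, for small $c_1$. This gives $D(u)\ge c(1+h)N$. By (S.3), $\max_mt_m\ge cn$, and the lower bound follows.

**Step 2: an improvement that uses the data.** We construct $w'\in\mathcal W$ such that, with probability at least $1-e^{-3L}$,

$$D(w')>D(u),\qquad\max_{j\in S}\|U_j(w')\|^2\le R^2-4F.\tag{S.4}$$

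On irregular tasks set $w'_m=u_m$. On a regular task, dropping the index $m$, form at least $n/6$ disjoint pairs $(i,i')$ within classes. Put

$$v_i=-v_{i'}=-\eta\operatorname{sign}\{(z_i-z_{i'})_S^\top Z^\top u\},\qquad\eta=\eta_0\sqrt{ns}/\bar s,$$

with $v_i=0$ for unpaired points. Set $w'=(1+\zeta)u+v$, where $\zeta=C_2\eta_0^2n/\bar s$.

For small $\eta_0$, the entries of $w'$ lie in $[x_0/2,1/4]$. Since $v$ sums to zero within each class, the task's contribution to $D$ increases by at least $c(1+h)\zeta n-Ch\eta^2n$. This is positive if $C_2$ is large. We fix $C_2$ first and $\eta_0$ afterwards.

The differences $(z_i-z_{i'})_S$ are i.i.d. $\mathcal N(0,2I_s)$ and independent of $Z^\top u$. With $e=Z^\top u/\|Z^\top u\|$, we can therefore write

$$Z^\top v=-\eta Xe+\|v\|(I-ee^\top)\xi .$$

Here $X$ is a sum of one $|\mathcal N(0,2)|$ variable per pair, $\xi$ is standard normal, and $X$, $\xi$ and $Z^\top u$ are independent. Since $\mathbb E\|Z^\top u\|\ge c\sqrt{ns}$,

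$$\mathbb E\,v^\top Gu\le-c\eta_0n^2/\bar s,\qquad\mathbb E\,v^\top Gv\le C\eta^2(n^2+ns)/s\le C\eta_0^2n^2/\bar s .$$

Also $\mathbb E\,u^\top Gu$ is the task's contribution to $Q(u)$, and the factor $(1+\zeta)^2$ increases it by at most $C\zeta n$. Summing over tasks and using (E), we obtain for small $\eta_0$

$$\mathbb E\|U_j(w')\|^2\le R^2-cNn/\bar s,\qquad j\in S.$$

We have $|e_j|\le1$, and $\|Z^\top u\|\ge\sqrt s\|u\|/2$ except with probability $e^{-cs}$. Hence $\|e_j\|_{\psi_2}\lesssim s^{-1/2}$. Moreover $\mathbb EX\lesssim n$ and $\|X-\mathbb EX\|_{\psi_2}\lesssim\sqrt n$. It follows that $\|U_{jm}(w')\|_{\psi_2}\lesssim\sqrt n$. These variables are independent across tasks given the signs, so Bernstein's inequality proves (S.4).

**Step 3: leaving out one feature.** Let $w_T(\Lambda)$ be the unique dual solution of the problem restricted to $T$. For $\Lambda'<\Lambda$, the point $(\Lambda'/\Lambda)w_S(\Lambda)$ is feasible at $\Lambda'$, and $w_S(\Lambda')$ is feasible at $\Lambda$. Concavity and strong concavity give

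$$\|w_S(\Lambda)-w_S(\Lambda')\|^2\le C(1+h^{-1})N(1-\Lambda'/\Lambda).$$

Take a geometric grid descending from $2\sqrt{(1+B)N}$ to $R/2$, with ratio $1-c/\{N^2(1+h^{-1})\}$. It has at most $e^{CL}$ points. Between neighbors, both $\Lambda^2$ and

$$\Psi(\Lambda)=Q(w_S(\Lambda))-\Lambda^2$$

change by at most a constant, and hence by at most $F$.

If $w$ is independent of feature $j$ and its signs, then $U_{jm}(w)=\delta_{mj}\mathbf 1^\top w_m+\|w_m\|\xi_m$ with independent standard normal $\xi_m$. Bernstein's inequality controls $\|U_j(w)\|^2$, and Hoeffding's inequality gives $(\mathbf 1^\top U_j(w))^2/M\lesssim nL$. So with probability at least $1-e^{-3L}$, at every grid point,

$$\|PU_j(w_S)\|^2\le\|w_S\|^2+F\quad(j\notin S),\qquad\|PU_j(w_{S\setminus j})\|^2\ge Q(w_{S\setminus j})-F\quad(j\in S).\tag{S.5}$$

**Step 4: choice of the penalty.** If $\Lambda^2\ge R^2-4F$, then $w'$ is feasible and $D(w_S(\Lambda))>D(u)$. The definition of $u$ and (S.3) then give

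$$Q(w_S(\Lambda))>R^2,\qquad Q(w_S(\Lambda))-\|w_S(\Lambda)\|^2\ge cNna^2>3F.\tag{S.6}$$

Some grid point has $\Lambda^2\in[R^2-4F,R^2-3F]$, and there $\Psi>3F$. At the top of the grid, $\Psi<0$. Let $\widehat\Lambda$ be the largest grid point with $\Psi>F$.

At $\widehat\Lambda$ and at all larger grid points, $\Psi\le2F$. By (S.6), $\Lambda^2>\|w_S\|^2+F$ there. So (S.5) and (W) exclude false selections.

Suppose that a minimizer at $\widehat\Lambda$ had $A_j=0$ for some $j\in S$. The problems restricted to $S$ and to $S\setminus j$ would have the same value, and uniqueness would give $w_S=w_{S\setminus j}$. Feasibility and (S.5) would then give $\Psi(\widehat\Lambda)\le F$, a contradiction. This proves (a).

**Step 5: the lower bound.** Reveal $s-1$ randomly chosen active indices. The remaining one is uniform over $p-s+1$ positions. Let $\varepsilon,\varepsilon'$ be independent balanced sign vectors. By the chi-square bound and Hoeffding's inequality, the Kullback–Leibler divergence of an active column from an inactive one is at most

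$$\log\mathbb E\exp(na^2\varepsilon^\top\varepsilon')\le Mn^2a^4 .$$

This bounds the mutual information between the remaining index and the data, and Fano's inequality gives (b). ∎

### S4. Proof of Theorem 3

Now $h=0$ and $D(w)=\mathbf 1^\top w$. We first reduce the problem to a single task, and then evaluate the resulting criteria.

#### S4.1 Reduction to one task

For one task, write $Z$ and $G$ as above, and put $E=G-I_n$ and $k=|n_+-n_-|$. Let $\mathcal W_1$ be its dual polytope. Let $\mathcal F_1$ be the face on which $\mathbf 1^\top w$ attains its maximum $n-k$. Thus $\mathcal F_1$ consists of the vectors $\mathbf 1-d$, where $d\in[0,1]^n$ is supported on the majority class and sums to $k$. In a tie, either class may be called the majority.

When $G$ is invertible and $0<\tau<\infty$, let $w^\tau$ maximize $\tau\mathbf 1^\top w-w^\top Gw/2$ over $\mathcal W_1$. Let $w^\infty$ minimize $w^\top Gw$ over $\mathcal F_1$. Put $\theta=\tau\wedge1$.

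**Lemma 1.** Fix $n\ge3$, $s\ge2$ and $\Delta>0$.

(i) If some function $w^\circ\in\mathcal F_1$ of $G$ and the labels satisfies $\mathbb E\,w^{\circ\top}Gw^\circ<(n-\mathbb Ek)^2/n$, then $(n,s,\Delta)$ is unrecoverable.

(ii) If $s\ge n+20$ and $\sup_{0<\tau\le\infty}\theta^{-2}\,\mathbb E\,w^{\tau\top}Ew^\tau<0$, then it is unrecoverable.

(iii) Let $\mathcal A$ be the set of minimizers of $w^\top Gw$ over $\mathcal F_1$. If $\mathbb E\min_{w\in\mathcal A}w^\top Ew>0$, then it is recoverable.

*Proof.* All $o(\cdot)$ terms in this proof are in probability as $M\to\infty$. We begin with three observations.

*Inactive features.* Since $\log M=o(p)$, the Gram matrices of the inactive features, divided by $p-s$, converge to $I_n$ uniformly over tasks. The full $N\times(p-s)$ matrix of inactive features has squared operator norm $O_P(N+p)$. Hence, uniformly in $w$,

$$\frac1{p-s}\sum_{j\notin S}\|PU_j(w)\|^2\ge\Big\{1-o(1)-O_P\Big(\frac{N+p}{Mp}\Big)\Big\}\|w\|^2 .$$

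Every feasible point of the full dual therefore satisfies

$$\Lambda^2\ge\{1-o(1)\}\|w\|^2.\tag{S.7}$$

*Comparison.* Suppose that a minimizer has $\mu=0$ and $\emptyset\neq\widehat S_\alpha\subseteq S$, and let $w$ solve the full dual. Then $\mathbf 1^\top w\ge\Lambda\|A\|_{2,1}>0$. Inserting $w'$ in (S.2) shows that

$$\Lambda\le\max_{j\in S}\|PU_j(w')\|\quad\text{for all }w'\in\mathcal W\text{ with }\mathbf 1^\top w'=\mathbf 1^\top w.\tag{S.8}$$

*Rigidity.* Let $U(w)$ be the $s\times M$ matrix with rows $U_j(w)$, $j\in S$. For $w,\widehat w\in\mathcal W$, put $\widehat U=U(\widehat w)$ and $V=U(w-\widehat w)$. The columns of $V$ vanish on tasks containing only one class, whose proportion tends to $2^{1-n}$. By the Cauchy–Schwarz inequality, $\|VP\|^2\ge2^{-n}\|V\|^2$ with probability tending to one. If $\langle\widehat U,V\rangle\ge0$ and $\|\widehat U\mathbf 1\|=o(\theta M)$, expanding the square gives

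$$\|U(w)P\|^2\ge\|\widehat U\|^2+2^{-n-1}\|V\|^2-o(\theta^2M).\tag{S.9}$$

(i) Suppose that a minimizer as in (S.8) exists. Apply $w^\circ$ in each task, and scale the result down to have total $\mathbf 1^\top w$. By (S.8), (E) and the law of large numbers,

$$\Lambda^2\le(\mathbf 1^\top w)^2\,\frac{\mathbb E\,w^{\circ\top}Gw^\circ+o(1)}{M(n-\mathbb Ek)^2}.$$

But (S.7) gives $\Lambda^2\ge\{1-o(1)\}(\mathbf 1^\top w)^2/(Mn)$, a contradiction.

(ii) The map $\tau\mapsto w^\tau/\theta$ extends continuously to $[0,\infty]$, since it is constant near zero and converges to $w^\infty$ at infinity. From $w^{\tau\top}Gw^\tau\le\tau\mathbf 1^\top w^\tau$ we get $\|w^\tau/\theta\|\le\sqrt n\{1+\lambda_{\min}(G)^{-1}\}$. This bound has a finite fourth moment because $s\ge n+20$.

The uniform law of large numbers for continuous families on a compact set therefore applies. Let $\widehat w$ use $w^\tau$ in each task. Uniformly in $\tau$ and $j\in S$,

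$$\|U_j(\widehat w)\|^2=M\,\mathbb E\,w^{\tau\top}Gw^\tau+o(\theta^2M),\qquad\mathbf 1^\top U_j(\widehat w)=o(\theta M).\tag{S.10}$$

The second relation uses $\mathbf 1^\top\varepsilon_j=0$.

Suppose again that a minimizer as in (S.8) exists. By continuity, choose $\tau\in(0,\infty]$ with $\mathbf 1^\top\widehat w=\mathbf 1^\top w$. Summing the optimality conditions of $w^\tau$ over tasks gives $\langle\widehat U,V\rangle\ge0$. Feasibility of $w$, (S.8) and (S.10) give

$$\|U(w)P\|^2\le s\Lambda^2\le\|\widehat U\|^2+o(\theta^2M).$$

Hence $\|V\|^2=o(\theta^2M)$ by (S.9).

For fixed $\eta>0$, the sum of $\|w_m-\widehat w_m\|^2$ over tasks with $\lambda_{\min}(G_m)\ge\eta$ is at most $\|V\|^2/(s\eta)$. Apply the uniform law on these tasks, and let $\eta\downarrow0$ by dominated convergence. This gives

$$\|w\|^2\ge M\,\mathbb E\|w^\tau\|^2-o(\theta^2M).$$

With (S.7), (S.8) and (S.10), we obtain $\theta^{-2}\,\mathbb E\,w^{\tau\top}Ew^\tau\ge-o(1)$, a contradiction.

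(iii) Let $m_s=\mathbb E\min_{\mathcal F_1}w^\top Gw$, and define $m_{s-1}$ with one active column deleted and the same $a$. We claim that $m_{s-1}<m_s$. The matrix $G$ is the average of the $s$ normalized Gram matrices with one column deleted. So its minimum is at least the average of their minima. The inequality is strict if there is a single minority point, with row $0$, and the majority rows take exactly the two values $e_1$ and $e_2$. By continuity, it is strict with positive probability, which proves the claim.

Let $\mathcal F$ be the product of the faces, and put

$$\Lambda_T=\min_{w\in\mathcal F}\max_{j\in T}\|PU_j(w)\|.$$

Let $\widehat w$ use the element of $\mathcal A$ of least norm in each task. The analogue of (S.10) holds with $\theta=1$, and $\langle\widehat U,V\rangle\ge0$ for every $w\in\mathcal F$. By (S.9), $\Lambda_S^2=M\{m_s+o(1)\}$. Likewise $\Lambda_{S\setminus j}^2=M\{m_{s-1}+o(1)\}$.

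Take $\Lambda=(1-M^{-1})\Lambda_S$, so that $\max_j\Lambda_{S\setminus j}<\Lambda<\Lambda_S$ with probability tending to one. Each problem restricted to $S\setminus j$ then has value $\max_{\mathcal W}\mathbf 1^\top w$, while the problem restricted to $S$ has a smaller value. All of its minimizers therefore have row support $S$.

It remains to verify (W). Let $w$ be the dual solution of least norm for the problem restricted to $S$. Scaling a point that attains $\Lambda_S$ shows that $\mathbf 1^\top w$ is within $n$ of its maximum over $\mathcal W$. So there is $\widetilde w\in\mathcal F$ with $\widetilde w\ge w$ and $\|\widetilde w-w\|_1\le n$. Then $\|U(\widetilde w)P\|^2\le\|\widehat U\|^2+o(M)$, and (S.9) gives $\|U(\widetilde w-\widehat w)\|^2=o(M)$.

For task $m$, let $f_{m,\eta}$ be the maximum of $\|v\|^2$ over $v$ in its face with $\|Z_m^\top(v-\widehat w_m)\|\le\eta$. By compactness, it decreases to $\max_{\mathcal A}\|v\|^2$ as $\eta\downarrow0$. We have

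$$\|\widetilde w\|^2\le\sum_mf_{m,\eta}+n\eta^{-2}\|U(\widetilde w-\widehat w)\|^2 .$$

Thus $\|w\|^2/M\le\mathbb E\max_{\mathcal A}\|v\|^2+o(1)$, and this expectation is strictly less than $m_s$ by hypothesis.

The inactive features are independent of $w$, and $\log p=o(M)$. Bernstein's inequality gives $\max_{j\notin S}\|U_j(w)\|^2\le\|w\|^2+o(M)<\Lambda^2$, so (W) applies. ∎

From now on, limits are taken as $n\to\infty$. In both regimes $na^2\to0$. Also $\mathbb Ek\sim\sqrt{2n/\pi}$ and $\mathbb Ek^2=n$. If $s/n\to\infty$, the Gaussian singular value bounds give

$$\|E\|_{op}=o(1)\quad\text{outside an event of probability at most }2e^{-\sqrt{ns}}.\tag{S.11}$$

For vectors in $[-1,1]^n$, this event contributes negligibly to the expectations below, by the Cauchy–Schwarz inequality.

#### S4.2 The regime $\log n\ll s\ll n^2$

Put $\ell=\log(n^2/\bar s)$ and $g=n\sqrt{\ell/s}$, both of which tend to infinity. Note that $\Delta^2=\kappa\Delta_c^2$ means $n^2a^2=\kappa\sqrt{8/\pi}\,g$.

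Let $T=Z^\top\mathbf 1$ and $\sigma=\|T\|/s$. Then $\mathbb E\sigma\sim\sqrt{n/s}$ and $\mathbb E\sigma^2\sim n/s$. We may write

$$Z=\mathbf 1T^\top/n+(I-\mathbf 1\mathbf 1^\top/n)\,\Xi,$$

with $\Xi$ a standard Gaussian matrix independent of $T$. The vector $\xi=\Xi T/\|T\|$ is standard normal and independent of $T$. With $\bar\xi$ its mean,

$$G\mathbf 1=\frac{\|T\|^2}{ns}\mathbf 1+\sigma(\xi-\bar\xi\mathbf 1).$$

For any random $w=\mathbf 1-d\in\mathcal F_1$, it follows that

$$\mathbb E\,w^\top Ew=\{1-o(1)\}n^2a^2-2\,\mathbb E\,\sigma d^\top\xi+\mathbb E\,d^\top Ed.\tag{S.12}$$

**Failure.** Let $r=k\vee\lceil\sqrt{\bar s}\rceil$. Put $d_i=k/r$ on the $r$ majority points with the largest $\xi_i$, and $d_i=0$ elsewhere. This ranking is that of $G\mathbf 1$, so $w^\circ=\mathbf 1-d$ depends only on $G$ and the labels.

The average of the largest $r$ among $n'$ standard normal variables has nonnegative mean, asymptotic to $\{2\log(n'/r)\}^{1/2}$ when $n'/r\to\infty$. Restrict to $k\le C\sqrt n$, and then let $C$ grow. This gives

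$$2\,\mathbb E\,\sigma d^\top\xi\ge\{\sqrt{8/\pi}-o(1)\}g .$$

Next, $\mathbb E\|d\|^2\le n/\sqrt{\bar s}=o(g)$. Splitting $Z^\top d$ along $T$ and its orthogonal complement gives

$$\mathbb E\,d^\top Ed\le\mathbb E\,d^\top Gd\lesssim1+(n\log n)/s+\mathbb E\|d\|^2=o(g).$$

Finally, $\|w^\circ\|^2=n-2k+\|d\|^2$ and $(n-\mathbb Ek)^2/n\ge n-2\mathbb Ek$. For $\Delta^2\le\kappa\Delta_c^2$ with $\kappa<1$, (S.12) yields

$$\mathbb E\,w^{\circ\top}Gw^\circ-(n-\mathbb Ek)^2/n\le\{\kappa-1+o(1)\}\sqrt{8/\pi}\,g<0 .$$

Lemma 1(i) applies.

**Success.** Let $w=\mathbf 1-d$ be any measurable choice from $\mathcal A$. Put $Y^2=\sum_i(\xi_i-\sqrt\ell)_+^2$, so that $\mathbb EY^2\le ne^{-\ell/2}=\sqrt{\bar s}$. Since $d^\top\xi\le k\sqrt\ell+\|d\|Y$,

$$2\,\mathbb E\,\sigma d^\top\xi\le\{\sqrt{8/\pi}+o(1)\}g+C\big(\mathbb E\|d\|^2\cdot n\sqrt{\bar s}/s\big)^{1/2}.\tag{S.13}$$

We show that the last term is $o(g)$, and that $\mathbb E\,d^\top Ed\ge-o(g)$.

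If $s\le n\sqrt{\log n}$, both claims follow from $\|d\|^2\le k$ and $E\succeq-I$.

If $s>n\sqrt{\log n}$, let $d_0$ spread the mass $k$ uniformly over the majority class. Optimality of $w$ gives

$$d^\top Gd\le\sigma\xi^\top(d-d_0)+d^\top Gd_0 .$$

When $\|E\|_{op}\le1/2$, this implies

$$\|d\|^2\lesssim\sigma k\sqrt\ell+\sigma^2Y^2+\sigma|\xi^\top d_0|+k^2/n .$$

By (S.11), $\mathbb E\|d\|^2\lesssim g$. The last term of (S.13) is then $O(g\ell^{-1/4})$, and $\mathbb E|d^\top Ed|=o(g)$.

In both cases, (S.12) gives $\mathbb E\,w^\top Ew\ge\{\kappa-1-o(1)\}\sqrt{8/\pi}\,g$. This is positive for $\kappa>1$, so Lemma 1(iii) applies.

#### S4.3 The regime $s\gg n^2\log n$

Define $u$ as $w^\tau$ is defined, but with $G$ replaced by $I$, and put $v=w^\tau-u$. The vector $u$ is constant within classes, with class sums $\min(2\tau n_+n_-/n,\,n_+\wedge n_-)$. Its direction does not depend on $\tau$, and $\|u\|^2\le n\theta^2$. If $k\le n/2$, its entries are at least $c\theta$.

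Adding the optimality conditions for $u$ and $w^\tau$ gives

$$v^\top Gv\le-u^\top Ev,\qquad\text{and hence}\qquad w^{\tau\top}Ew^\tau\le u^\top Eu-v^\top Gv-\|v\|^2.\tag{S.14}$$

Let $J$ project onto the vectors that are supported on the majority class and sum to zero. Its rank is $(n+k)/2-1$. Put $v'=-JEu$. Since $Ju=J\mathbf 1=0$, the matrix $JZ$ is centered and independent of $Z^\top u$. So, given the labels,

$$v'=s^{-1}\|Z^\top u\|\,J\xi,\tag{S.15}$$

with $\xi$ standard normal and independent of $Z^\top u$.

**Failure.** Let $\omega=\{s/(n^2\log n)\}^{1/4}$, which tends to infinity. By (S.11) and (S.15), there is an event of probability tending to one, not depending on $\tau$, on which $\|E\|_{op}=o(1)$ and

$$\frac{\sqrt n}{\omega}\le k\le\frac n2,\qquad\|v'\|^2\ge\{1-o(1)\}\frac{n\|u\|^2}{2s},\qquad\|v'\|_\infty\le\frac{C\theta}{\omega^2\sqrt n}.$$

On this event, (S.14) gives $\|v\|=o(\|u\|)$. The average of $w^\tau$ over the majority class is therefore at least $c\theta$. By the balance constraint, it is at most $1-k/n\le1-1/(\omega\sqrt n)$. It follows that

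$$w'=(I-J)w^\tau+v'\in\mathcal W_1 .$$

The difference $w'-w^\tau=v'-Jv$ lies in the range of $J$, and $JGw^\tau=Jv-v'+JEv$. Optimality of $w^\tau$ gives $\langle Gw^\tau,w'-w^\tau\rangle\ge0$, and hence

$$\|v'-Jv\|\le\|E\|_{op}\|v\| .$$

Thus $\|v\|\ge\{1-o(1)\}\|v'\|$, and on this event

$$v^\top Gv+\|v\|^2\ge\{1-o(1)\}\,n\|u\|^2/s .$$

Off the event, the left side is nonnegative. Moreover,

$$\mathbb E\,u^\top Eu=a^2\,\mathbb E(\mathbf 1^\top u)^2\le\Delta^2n\,\mathbb E\|u\|^2/s .$$

Since $\|u\|^2\le n\theta^2$ and $\mathbb E\|u\|^2\ge cn\theta^2$, (S.14) gives, uniformly in $\tau$ and in $\Delta^2\le\kappa<1$,

$$\mathbb E\,w^{\tau\top}Ew^\tau\le\{\kappa-1+o(1)\}\frac ns\,\mathbb E\|u\|^2\le-c\,\theta^2\frac{n^2}s .$$

Lemma 1(ii) applies.

**Success.** Take $\tau=\infty$, so that $\mathcal A=\{w^\infty\}$ and $v=Jv$. By (S.14), $v^\top Gv\le v'^\top v$. Outside the exceptional event in (S.11), we thus have $\|v\|\le\{1+o(1)\}\|v'\|$ and

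$$w^{\infty\top}Ew^\infty=u^\top Eu-2v'^\top v+v^\top Ev\ge u^\top Eu-\{2+o(1)\}\|v'\|^2 .$$

Here $\mathbb E\,u^\top Eu=a^2\,\mathbb E(n-k)^2\sim\Delta^2n^2/s$. By (S.15), $\mathbb E\|v'\|^2\le\{1/2+o(1)\}n^2/s$. Therefore

$$\mathbb E\,w^{\infty\top}Ew^\infty\ge\{\kappa-1-o(1)\}\,n^2/s .$$

This is positive for $\kappa>1$, so Lemma 1(iii) applies. This completes the proof of Theorem 3. ∎
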